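\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amssymb,mathtools}
\usepackage[linesnumbered,lined,boxruled]{algorithm2e}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\Sweep}{\textnormal{\textsc{Sweep}}}

\begin{document}

\title{A Short Proof for the Separation-Preserving\\ Transition of Clusterings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Borgwardt, Happach, and Zirkelbach showed that any constrained least-squares assignment of a data set can be turned into any other by cyclical and sequential exchanges of items, so that consecutive clusterings share a separating power diagram and cluster sizes stay between their initial and target values. Their proof combines two different walks, each with its own analysis, and draws on the edge structure of transportation polytopes and on fractional clusterings.

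We give a short, self-contained proof of their theorem, with all eleven of its properties. The two given shapes are opposite corners of the box of feasible shapes, so the distance to either one is an affine function on this box. With this distance as a penalty, every part of the transition becomes a run of the same elementary routine. The proof also lowers the bound on the length of the fixed-site parts from the number of shapes to the number of items.
\end{abstract}

\section{Introduction}\label{sec:intro}

A clustering that is in use, such as an assignment of lots to farmers, often cannot be replaced all at once. It has to be changed in small steps, and the intermediate clusterings should be usable themselves. \citet{bhz} proved that such a transition can keep the clusters separated throughout. Our aim is a simpler proof of their main theorem. We first fix the terminology, and then compare our approach with earlier work.

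\subsection{Separable Clusterings and Exchanges}

Let $X\subset\mathbb{R}^d$ be a set of $n$ items. A \emph{clustering} $C=(C_1,\dots,C_k)$ partitions $X$ into $k$ possibly empty clusters. Its \emph{shape} is $\abs{C}=(\abs{C_1},\dots,\abs{C_k})$, and $C(x)$ denotes the index of the cluster containing $x$. A \emph{site vector} $a=(a_1,\dots,a_k)$ lists one point of $\mathbb{R}^d$ per cluster.

\begin{definition}[Constrained Least-Squares Assignment]
We call $C$ a \emph{constrained least-squares assignment}, or \emph{LSA}, for sites $a$ if no clustering of the same shape has a smaller value of $\sum_{x\in X}\norm{x-a_{C(x)}}^2$.
\end{definition}

\begin{definition}[Power Diagram]
The \emph{power diagram} with sites $a$ and weights $\gamma\in\mathbb{R}^k$ has the cells
\begin{equation}\label{eq:cell}
P_i=\{x\in\mathbb{R}^d \mid (a_\ell-a_i)^Tx\le\gamma_\ell-\gamma_i \text{ for all } \ell\in[k]\},\qquad i\in[k].
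\end{equation}
It \emph{separates} $C$ if $C_i\subseteq P_i$ for all $i$, and $C$ is then called \emph{separable}. A diagram that separates two clusterings is \emph{shared} by them.
\end{definition}

\begin{definition}[Exchange]
Let $i_1,\dots,i_r\in[k]$ be distinct, with $r\ge2$. A \emph{sequential exchange} simultaneously moves one item of $C_{i_j}$ to cluster $i_{j+1}$ for each $j<r$. A \emph{cyclical exchange} also moves one item of $C_{i_r}$ to cluster $i_1$.
\end{definition}

\subsection{Earlier Work on Transitions}

Transitions by exchanges were studied by \citet{b13} and \citet{bv} without regard to the locations of the items. The separation-preserving transition of \citet{bhz} has three parts. In the middle part, the sites move along line segments and the clusterings follow a parametric linear program. The outer parts keep the sites fixed and use a different routine, which alternates simplex steps with re-optimization for a new shape. This routine has its own correctness proof, by a decomposition into a path and cycles. Both analyses import a characterization of the edges of a transportation polytope, and both obtain shared diagrams from the theory of fractional clusterings \citep{bg}. We know of no other proof of the theorem.

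Our contribution is the observation that the second routine is unnecessary. A linear penalty on the cluster sizes makes the given clusterings optimal, and it affects only the weights of a power diagram, not its sites. So the outer parts are parametric walks, too. What remains to be done are two short lemmas, which we prove from scratch.

The ideas in these lemmas are classical. Lemma~\ref{lem:cycle} is the cycle criterion for minimum-cost flows, with its node potentials \citep{klein,amo}. The link between optimal clusterings and separation goes back to \citet{bhr} and \citet{aha}. For a fixed shape, \citet[Lemma~1]{cky} note that one dual solution gives a diagram for all optimal assignments, and credit the argument to \citet{skg}. Lemma~\ref{lem:sweep} is the parametric method of \citet{gs}, or shadow rule, with exchanges in place of pivots. Starting it from an auxiliary objective, and counting steps by the values of that objective, are known devices for 0/1 polytopes; see \citet{bdks}.

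\subsection{Outline}

Section~\ref{sec:tools} states the two lemmas. Section~\ref{sec:overall} derives the theorem from them, and Section~\ref{sec:proofs} proves them, which completes the proof. Section~\ref{sec:conclusion} closes with two variants of the transition. Appendix~\ref{app:original} shows that our argument also covers the original algorithm, and Appendix~\ref{app:ties} gives an example on ties.

\section{The Strategy and Two Tools}\label{sec:tools}

We will arrange that any two consecutive clusterings are optimal for a common objective. Separability and shared diagrams then follow at once.

\subsection{Objectives and Separability}

Fix bounds $\kappa^-,\kappa^+\in\mathbb{Z}^k$, and call $C$ \emph{feasible} if $\kappa^-\le\abs{C}\le\kappa^+$. Two feasible clusterings are \emph{neighbors} if they differ by a single exchange. An \emph{objective} is a function $f\colon X\times[k]\to\mathbb{R}$. It gives $C$ the value $f(C)=\sum_{x\in X}f(x,C(x))$, and the feasible clusterings of largest value are \emph{optimal} for $f$.

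We say that $f$ \emph{has sites $a$} if $f(x,i)=a_i^Tx+\beta_i$ for some $\beta\in\mathbb{R}^k$. In this case,
\begin{equation}\label{eq:lsa}
\sum_{x\in X}\norm{x-a_{C(x)}}^2=\sum_{x\in X}\norm{x}^2+\sum_{i=1}^k\abs{C_i}\,(\norm{a_i}^2+2\beta_i)-2f(C).
\end{equation}
So $C$ is an LSA for $a$ exactly if it maximizes $f$ among the clusterings of its shape. In particular, every optimal clustering is an LSA for $a$.

For $\beta=0$ we write $c_a(x,i)=a_i^Tx$. A clustering that is optimal for $c_a$ is \emph{radial} for $a$. This is the notion of \citet{bhz}, who phrase it as optimality over the bounded-shape polytopes $\mathcal{T}^\pm$ and $\mathcal{P}^\pm$. These are the convex hulls, over all feasible $C$, of the 0/1 assignment vectors and of the vectors $(\sum_{x\in C_i}x)_{i\in[k]}$, respectively.

\begin{lemma}\label{lem:cycle}
Let $f$ be an objective.
\begin{enumerate}
\item[(a)] A feasible clustering that has no neighbor of larger value is optimal.
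\item[(b)] If $f$ has sites $a$, then a single power diagram with sites $a$ separates all optimal clusterings.
\end{enumerate}
\end{lemma}

\subsection{Changing the Objective}

Our only routine is called \Sweep. It deforms one objective linearly into another, and moves to a neighbor whenever that neighbor is about to overtake the current clustering; see Algorithm~\ref{alg:sweep} in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:sweep}
Let $f_0,f_1$ be objectives, let $f_\lambda=(1-\lambda)f_0+\lambda f_1$, and let $C^0$ be optimal for $f_0$. Then $\Sweep(C^0,f_0,f_1)$ returns clusterings $C^0,\dots,C^m$ and \emph{breakpoints} $0\le\lambda_1\le\dots\le\lambda_m<1$ such that $C^m$ is optimal for $f_1$ and, for all $r\in[m]$,
\begin{enumerate}
\item[(a)] $C^{r-1}$ and $C^r$ are neighbors, and both are optimal for $f_{\lambda_r}$;
\item[(b)] $f_1(C^r)>f_1(C^{r-1})$.
\end{enumerate}
\end{lemma}

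\section{The Overall Transition}\label{sec:overall}

Let $C^s$ and $C^t$ be LSAs for sites $s$ and $t$. Write $s^\lambda=(1-\lambda)s+\lambda t$, and set
$$\kappa_i^-=\min\{\abs{C^s_i},\abs{C^t_i}\},\qquad \kappa_i^+=\max\{\abs{C^s_i},\abs{C^t_i}\},\qquad \Delta=\tfrac12\,\big\|\,\abs{C^t}-\abs{C^s}\,\big\|_1\le n.$$
The key to the proof is the objective
$$h(x,i)=\operatorname{sign}(\abs{C^t_i}-\abs{C^s_i}).$$
If $C$ is feasible, each $\abs{C_i}$ lies between $\abs{C^s_i}$ and $\abs{C^t_i}$. Therefore
\begin{equation}\label{eq:corner}
h(C)-h(C^s)=\big\|\,\abs{C}-\abs{C^s}\,\big\|_1\qquad\text{and}\qquad h(C^t)-h(C)=\big\|\,\abs{C}-\abs{C^t}\,\big\|_1 .
\end{equation}
Let $M=2(\norm{s}+\norm{t})\sum_{x\in X}\norm{x}$. Under $c_s$, and under $c_t$, the values of any two clusterings differ by at most $M$. Algorithm~\ref{alg:overall} uses $Mh$ as a penalty and sweeps it away at both ends. It then moves the sites from $s$ to $t$, and finally resolves a possible tie at $t$.

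\begin{algorithm}[ht]
\KwIn{LSAs $C^s$ and $C^t$ for sites $s$ and $t$}
\KwOut{Clusterings and power diagrams as in Theorem~\ref{thm:main}}
$(C^{s,0},\dots,C^{s,p})\leftarrow\Sweep(C^s,\,c_s-Mh,\,c_s)$\;
$(C^{t,0},\dots,C^{t,q})\leftarrow\Sweep(C^t,\,c_t+Mh,\,c_t)$\;
$(C^0,\dots,C^j)\leftarrow\Sweep(C^{s,p},\,c_s,\,c_t)$, with breakpoints $\lambda_1,\dots,\lambda_j$\;
$(C^j,\dots,C^m)\leftarrow\Sweep(C^j,\,c_t,\,c_t+g)$, where $g(x,i)=1$ if $x\in C^{t,q}_i$ and $g(x,i)=0$ otherwise\;
Set $\lambda_0\leftarrow0$, and $\lambda_r\leftarrow1$ for $j<r\le m$\;
Find weights for each diagram in properties 5 and 6 by solving the linear inequalities given by (\ref{eq:cell})\;
\caption{Transition from $C^s$ to $C^t$.}\label{alg:overall}
\end{algorithm}

The following is Theorem~1 of \citet{bhz}, with their numbering of the properties.\footnote{We write $C^r$ for their $C^{\lambda_r}$, because breakpoints can coincide; see Appendix~\ref{app:ties}. The shared diagrams of the middle part are indexed as in their Algorithm~3 and Theorem~3. In property~6 of their Theorem~1, this index is shifted by one.} In properties 10 and 11, the bound $\Delta$ is new. Their bound by the number of shapes follows from the shapes being distinct.

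\begin{theorem}\label{thm:main}
Given LSAs $C^s$ and $C^t$ for sites $s$ and $t$, Algorithm~\ref{alg:overall} finds numbers $0=\lambda_0\le\dots\le\lambda_m\le1$, clusterings
$$(C^{s,0},\dots,C^{s,p}=C^0,\;C^1,\dots,\;C^m=C^{t,q},\dots,C^{t,0}),$$
and power diagrams
$$(P^{s,0},\overline P^{s,1},\dots,\overline P^{s,p},P^{s,p},\;\overline P^1,P^1,\dots,P^{m-1},\overline P^m,\;P^{t,q},\overline P^{t,q},\dots,\overline P^{t,1},P^{t,0})$$
with the following properties:
\begin{enumerate}
\item the sequence starts at $C^{s,0}=C^s$ and ends at $C^{t,0}=C^t$;
\item each clustering is an LSA and is separable;
\item each clustering $C$ satisfies $\kappa^-\le\abs{C}\le\kappa^+$;
\item each step is one cyclical or sequential exchange;
\item $P^{s,r}$, $P^r$, $P^{t,r}$ separate $C^{s,r}$, $C^r$, $C^{t,r}$ and have sites $s$, $\frac12(s^{\lambda_r}+s^{\lambda_{r+1}})$, $t$, respectively;
\item $\overline P^{s,r}$, $\overline P^r$, $\overline P^{t,r}$ are shared by $(C^{s,r-1},C^{s,r})$, $(C^{r-1},C^r)$, $(C^{t,r-1},C^{t,r})$ and have sites $s$, $s^{\lambda_r}$, $t$, respectively;
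\item $C^r$ is radial for $s^{\lambda_r}$ for $0\le r\le m$, and $C^m$ is radial for $t$;
\item each $C^{s,r}$ is an LSA for $s$;
\item each $C^{t,r}$ is an LSA for $t$;
\item $C^{s,0},\dots,C^{s,p}$ have pairwise distinct shapes, and $p\le\Delta$;
\item $C^{t,0},\dots,C^{t,q}$ have pairwise distinct shapes, and $q\le\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
First, $C^s$ is optimal for $c_s-Mh$. A clustering of the same shape is no better, because $C^s$ is an LSA. A feasible clustering of another shape gains at most $M$ in the first term and, by (\ref{eq:corner}), loses at least $M$ in the second. In the same way, $C^t$ is optimal for $c_t+Mh$. So Lemma~\ref{lem:sweep} applies to lines 1 and 2, and then in turn to lines 3 and 4.

In line 4, $C^{t,q}$ is optimal for $c_t$ and is the unique maximizer of $g$. Hence it is the only optimal clustering for $c_t+\lambda g$ whenever $\lambda>0$. It follows that this sweep ends at $C^m=C^{t,q}$. At a breakpoint two clusterings are optimal, so all breakpoints of this sweep are $0$, and $C^j,\dots,C^m$ are optimal for $c_t$. Since $(1-\lambda)c_s+\lambda c_t=c_{s^\lambda}$, Lemma~\ref{lem:sweep} now gives properties 1, 3, 4, and 7.

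Each clustering from line 1 is optimal for an objective $c_s-\mu h$ with $\mu\ge0$, and consecutive ones are optimal for a common such objective. These objectives have sites $s$. The same holds for line 2, with $c_t+\mu h$ and sites $t$. In the middle part, $C^{r-1}$ and $C^r$ are both optimal for $c_{s^{\lambda_r}}$. For $0<r<m$, the clustering $C^r$ is thus optimal for $c_{s^{\lambda_r}}$ and $c_{s^{\lambda_{r+1}}}$, and so for their average. Identity (\ref{eq:lsa}) and Lemma~\ref{lem:cycle}(b) give properties 2, 5, 6, 8, and 9.

Finally, let $D$ follow $C$ in line 1. They have equal value under some $c_s-\mu h$ with $\mu\ge0$, and $c_s(D)>c_s(C)$ by Lemma~\ref{lem:sweep}(b). Hence $h(D)>h(C)$. By (\ref{eq:corner}), the $\ell_1$-distance of the shape from $\abs{C^s}$ grows in every step. This distance is at most $2\Delta$, and it is even because the entries of each shape sum to $n$. This proves property 10. Property 11 is symmetric.\qed
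\end{proof}

\section{Potentials and the Linear Transition between Objectives}\label{sec:proofs}

It remains to prove the two lemmas. For the first, we represent exchanges as cycles in a graph on $k+1$ nodes.

\begin{proof}[of Lemma~\ref{lem:cycle}]
Let $C$ be feasible and have no neighbor of larger value. Define a directed multigraph on $\{0,1,\dots,k\}$ with
\begin{itemize}
\item an arc $(i,\ell)$ of gain $f(x,\ell)-f(x,i)$ for all distinct $i,\ell\in[k]$ and all $x\in C_i$,
\item an arc $(0,i)$ of gain $0$ if $\abs{C_i}>\kappa_i^-$, and an arc $(i,0)$ of gain $0$ if $\abs{C_i}<\kappa_i^+$.
\end{itemize}
A simple cycle that avoids node $0$ describes a cyclical exchange. A simple cycle through $0$ either is $0\to i\to0$, with gain $0$, or describes a sequential exchange from a cluster that may shrink to one that may grow. Each of these exchanges leads to a neighbor and changes the value by the gain of the cycle. So no cycle has positive gain.

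Therefore the largest gain $\pi_v$ of a (possibly empty) walk ending at node $v$ is finite, and each arc $(u,v)$ has gain at most $\pi_v-\pi_u$. Subtract a constant from $\pi$ so that $\pi_0=0$. The arcs of the first kind show that
\begin{equation}\label{eq:best}
f(x,i)-\pi_i\quad\text{is maximized over $i\in[k]$ at } i=C(x),\text{ for every }x\in X.
\end{equation}
The other arcs show that $\pi_i\ge0$ if $\abs{C_i}>\kappa^-_i$, and that $\pi_i\le0$ if $\abs{C_i}<\kappa^+_i$. Thus, for any feasible $D$, every summand on the right-hand side of the identity
$$f(C)-f(D)=\sum_{x\in X}\Big[\big(f(x,C(x))-\pi_{C(x)}\big)-\big(f(x,D(x))-\pi_{D(x)}\big)\Big]+\sum_{i=1}^k\pi_i\,\big(\abs{C_i}-\abs{D_i}\big)$$
is nonnegative. This proves (a).

For (b), construct $\pi$ from one optimal clustering $C$. If $D$ is optimal too, all summands vanish, so (\ref{eq:best}) holds with $D$ in place of $C$. For $f(x,i)=a_i^Tx+\beta_i$, this says that the power diagram with sites $a$ and weights $\gamma_i=\pi_i-\beta_i$ separates $D$.\qed
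\end{proof}

By part (a), the routine \Sweep\ only has to compare the current clustering with its neighbors.

\begin{algorithm}[ht]
\KwIn{Objectives $f_0,f_1$ and a clustering $C^0$ that is optimal for $f_0$}
$r\leftarrow0$ and $\lambda_0\leftarrow0$\;
\While{$C^r$ has a neighbor $D$ with $f_1(D)>f_1(C^r)$}{
Among these neighbors, choose $D$ so that the solution $\lambda$ of $f_\lambda(D)=f_\lambda(C^r)$ is smallest\;
$C^{r+1}\leftarrow D$, $\lambda_{r+1}\leftarrow\lambda$, and $r\leftarrow r+1$\;
}
\Return $(C^0,\dots,C^r)$ and $(\lambda_1,\dots,\lambda_r)$\;
\caption{$\Sweep(C^0,f_0,f_1)$.}\label{alg:sweep}
\end{algorithm}

\begin{proof}[of Lemma~\ref{lem:sweep}]
Assume inductively that $\lambda_r<1$ and that $C^r$ is optimal for $f_{\lambda_r}$. For each neighbor $D$, the difference $f_\lambda(D)-f_\lambda(C^r)$ is affine in $\lambda$ and nonpositive at $\lambda_r$. If it is positive at $1$, it has a unique zero, which lies in $[\lambda_r,1)$. Otherwise, it is nonpositive on all of $[\lambda_r,1]$. The routine takes the first of these zeros as $\lambda_{r+1}$, so no neighbor is better than $C^r$ under $f_{\lambda_{r+1}}$. By Lemma~\ref{lem:cycle}(a), $C^r$ is optimal for $f_{\lambda_{r+1}}$. So is $C^{r+1}$, which has the same value.

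The value under $f_1$ increases in every step, so no clustering is repeated and the loop ends. By Lemma~\ref{lem:cycle}(a) again, the last clustering is optimal for $f_1$.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We obtained the whole transition from one routine, with no assumption of general position. The same argument addresses two questions raised by \citet{bhz}.

First, they ask whether the split into three parts can be avoided. If radial clusterings are not required, run $\Sweep(C^s,\,c_s-Mh,\,c_t+Mh)$, whose objective at $\lambda$ has sites $s^\lambda$. Then resolve a final tie as in line 4 of Algorithm~\ref{alg:overall}, with $c_t+Mh$ and $C^t$ in place of $c_t$ and $C^{t,q}$. By the two lemmas, each step is an exchange between feasible LSAs that share a diagram.

Second, they ask for monotone cluster sizes. In the variant just described, replace the bounds after each step by those spanned by the current shape and $\abs{C^t}$. The feasible set only shrinks, and it still contains the current clustering and $C^t$. Both therefore stay optimal for their objectives, and the proof of Lemma~\ref{lem:sweep} is unaffected. Every cluster size now moves monotonically to its target.

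Their question about a good bound on the number of steps in which the sites move is not settled by our argument.

\appendix

\section{The original algorithm}\label{app:original}

\citet{bhz} state their theorem for a specific algorithm. In place of our lines 1 and 2, it calls \textsc{AlgoLSAtoRad}. While the current LSA $C$ for sites $a$ is not radial, this routine follows an edge of $\mathcal{T}^\pm$ that improves $c_a$, and replaces $C$ by an LSA of the new shape that is one sequential exchange away from $C$. In place of our lines 3 and 4, it calls \textsc{AlgoRadToRad}. This routine repeatedly raises $\lambda$ to the next breakpoint and follows an edge to another optimal vertex, with no rule specified for ties.

\begin{corollary}
Properties 1 to 11, without the bound $\Delta$, hold for the original algorithm. Here the choices in \textsc{AlgoLSAtoRad} are arbitrary, and ties in \textsc{AlgoRadToRad} are resolved as in lines 3 and 4 of Algorithm~\ref{alg:overall}.
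\end{corollary}

\begin{proof}
Adjacent vertices $C,D$ of $\mathcal{T}^\pm$ are neighbors. Indeed, take an objective for which exactly $C$ and $D$ are optimal, perturb it so that only $D$ is better than $C$, and apply Lemma~\ref{lem:cycle}(a). Also, in any polytope, a vertex with no better adjacent vertex is optimal, and the proof of Lemma~\ref{lem:sweep} uses nothing else about neighbors. So we may restrict lines 3 and 4 to adjacent vertices, which gives \textsc{AlgoRadToRad}.

A step of \textsc{AlgoLSAtoRad} is the case $\Delta=1$ of our proof. An improving edge from the LSA $C$ changes the shape, so it is a sequential exchange. Let $D$ be any LSA for $a$ of the new shape, so that $c_a(D)>c_a(C)$. Run line 1 on the pair $C,D$ with $s=t=a$. Only the shapes $\abs{C}$ and $\abs{D}$ are feasible and $C$ is not radial, so $p=1$. We get an LSA $D'$ of shape $\abs{D}$ that is one sequential exchange away from $C$, so the step can be carried out. Moreover, $C$ and $D'$ are optimal for a common objective with sites $a$, and by (\ref{eq:lsa}) so is $D$. Thus $C$ shares a diagram with whichever LSA the routine selects. Finally, $c_a$ increases in every step, while LSAs of equal shape have equal value. So no shape is repeated, and the routine ends at a radial clustering.\qed
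\end{proof}

\section{Coinciding breakpoints}\label{app:ties}

The proof of Theorem~3 in \citet{bhz} takes the breakpoints to be strictly increasing. Their theorems do not assert this, and it cannot always be achieved. Let $X=\{\pm(1,0),\pm(2,0),\pm(0,1)\}$, take two clusters of size $3$, and let $s_1=-s_2=(1,1)$ and $t_1=-t_2=(-1,1)$. For $\lambda\ne\frac12$, the LSA for $s^\lambda$ is unique. Its first cluster is $\{(0,1),(1,0),(2,0)\}$ for $\lambda<\frac12$, and $\{(0,1),(-1,0),(-2,0)\}$ for $\lambda>\frac12$. Four items change clusters, but an exchange between two clusters moves at most two. So at least two steps take place at $\lambda=\frac12$.

\end{document}
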